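# SPARSE REPRESENTATIONS AND DECODING: THE PRICE OF CAPACITY FOR THE $\ell_1$–$\ell_1$ CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\ell_1$–$\ell_1$ criterion has been suggested as a decoder for error-correcting codes. We study it on the binary symmetric channel with a fixed crossover probability. With a suitable nonlinear code of length $n$, it decodes exactly within $\varepsilon$ of capacity using $n\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$ atoms. We then prove that $n\exp(\Omega(\varepsilon^{-1/2}))$ atoms are necessary, for every code, dictionary and tuning rule. The method also shows that every linear programming decoder written in the code bits, without auxiliary variables, needs $n\exp(\Omega(\varepsilon^{-1/7}))$ inequalities. Both lower bounds hold for small $\varepsilon$, lengths $n\ge1/\varepsilon$ and error probability at most $\varepsilon$.

## 1. INTRODUCTION

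A sparse representation expresses a vector $b\in\mathbb R^n$ through a few columns, or atoms, of an $n\times m$ dictionary $A$. In [1], Fuchs studied the criterion

$$\min_x\ \|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_1\le\rho .\tag{1}$$

He gave recovery conditions and an algorithm that follows the optimum as $\rho$ decreases. He ended by proposing to apply the criterion to the decoding of linear codes, following [2, 3].

The proposal is natural, since the $\ell_1$ distance between two words of $\{\pm1\}^n$ is twice their Hamming distance. Criterion (1) looks for a point nearest to $b$ in a polytope with at most $2m$ vertices. The linear programming decoders of [3] do the same for a polytope given by its facets:

$$\min_{u\in\mathbb R^n}\ \|u-b\|_1\quad\text{s.t.}\quad a_j^Tu\le\gamma_j,\quad j=1,\dots,m.\tag{2}$$

Feldman and Stein [4] proved that linear programming decoders can approach capacity. Their program is exponential in the length of certain local codes, and this length grows as the gap $\varepsilon$ to capacity shrinks. Polar codes, by contrast, have length and decoding time polynomial in $1/\varepsilon$ [5]. Two questions arise. Can (1) reach capacity at all? Can a better code or a better polytope make (1) or (2) polynomial in $1/\varepsilon$?

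On the binary symmetric channel, we answer yes to the first question (Theorem 1) and no to the second (Theorem 2). If $m$ is polynomial in $n$, the gap of a reliable decoder is at least of order $(\ln n)^{-2}$ for (1), and $(\ln n)^{-7}$ for (2). No linearity, randomness or graph structure is assumed of the code. The inequalities in (2) are arbitrary, so redundant parity checks and any family of cutting planes are covered, with $m$ counting the whole family.

## 2. THE CRITERION

### 2.1 Preliminary remarks

Fix $0<p<1/2$. A codeword $c$ is drawn uniformly from $\mathcal C\subset\{\pm1\}^n$. The received word $b$ is obtained by flipping each bit independently with probability $p$. The rate is $n^{-1}\ln|\mathcal C|$ and the capacity is $R_p=\ln2-H_2(p)$, where $H_2$ is the binary entropy.

We say that the code has *gap at most* $\varepsilon$ if

$$I(c;b)\ge n(R_p-\varepsilon),\qquad\text{equivalently}\qquad H(b)\ge n\ln2-\varepsilon n .$$

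By Fano's inequality, a code of length $n\ge1/\varepsilon$ and rate at least $R_p-\varepsilon$ that is decoded with error probability at most $\varepsilon$ has gap at most $3\varepsilon$.

Put $K_T=\{Ax:\|x\|_1\le T\}$. If $x$ is an optimum of (1) and $T=\|x\|_1$, then $Ax$ is an $\ell_1$-nearest point to $b$ in $K_T$. This is clear if $T=0$. If $T>0$, a strictly nearer point could be shrunk while remaining feasible.

We also use the penalized form

$$\min_x\ \|Ax-b\|_1+h\|x\|_1,\qquad h>0.\tag{3}$$

Each of its optima solves (1) for some $\rho$.

### 2.2 Optimality conditions

Up to scaling, the conditions of [1] say that $x$ solves (3) if and only if there is a vector $d$ with

$$d\in\partial\|\cdot\|_1(b-Ax),\qquad A^Td\in h\,\partial\|\cdot\|_1(x).\tag{4}$$

The same $d$ then satisfies (4) at every optimum.

For a polytope $K$ with support function $h_K$, duality gives

$$V(y):=\min_{u\in K}\|u-y\|_1=\max_{\|d\|_\infty\le1}\big(d^Ty-h_K(d)\big).\tag{5}$$

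### 2.3 Some specific notations

The letters $C$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line. An unmarked norm is Euclidean. The uniform law on $\{\pm1\}^n$ is $U$, and $D$ is relative entropy. A coordinate is *correct* if the channel has not flipped it.

## 3. RECOVERY UP TO CAPACITY

**Theorem 1.** For every sufficiently small $\varepsilon$ there are arbitrarily large $n$, a code of rate at least $R_p-\varepsilon$, a number $h$, and a dictionary with

$$m\le n\exp\big(C\varepsilon^{-2}\ln(1/\varepsilon)\big)$$

such that the following holds. For every transmitted codeword $c$, except with probability exponentially small in $n$, (3) has a unique optimum $x$, and $Ax=c$.

If one allows $m\le n^{C/\varepsilon^2}$ and asks only for vanishing error probability, the code can be taken linear. ⋄

**Proof:** Put $\theta=1-2p$. Let $\delta$ be a small constant multiple of $\varepsilon$, and let $\eta=\delta^4$.

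*The blocks.* We use a linear inner code $\mathcal C_0$ of length $w$. A block with transmitted word $z$ and received word $y$ is *good* if

$$|y^Tz-\theta w|\le\delta w,\qquad |y^Tz'|\le(\theta-20\delta)w\quad\text{for all other }z'\in\mathcal C_0 .$$

Take a random generator matrix with $\lfloor w(R_{p+10\delta}-\delta)/\ln2\rfloor$ rows. Chernoff bounds show that a block is bad with probability at most $2e^{-\delta^2w/2}+2e^{-\delta w}$. For $w=\lceil C\delta^{-2}\ln(1/\delta)\rceil$ we can therefore fix $\mathcal C_0$, with distinct words for distinct messages, so that this probability is at most $\eta/2$. By linearity it does not depend on $z$. Since $E\,y^Tz'=\theta z^Tz'$, we also get

$$\theta|z^Tz'|\le(\theta-19\delta)w\qquad(z\ne z').\tag{6}$$

Take $N$ blocks and put $n_0=Nw$. Except with exponentially small probability, the set $T$ of coordinates in bad blocks has size at most $\eta n_0$.

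*The code.* We use two facts on unbalanced expanders from [6]. There are bipartite graphs with $n_0$ left vertices, left degree $\Delta=O(\delta^{-1}\ln(1/\eta))$ and $r=O(\eta n_0\delta^{-2}\ln(1/\eta))$ right vertices, in which left sets of size at most $2\eta n_0$ expand by the factor $(1-\delta/16)\Delta$. The $r\times n_0$ adjacency matrix $S$ of such a graph satisfies

$$\|v_T\|_1\le\tfrac\delta4\|v_{T^c}\|_1\qquad\text{whenever }Sv=0,\ |T|\le\eta n_0 .\tag{7}$$

On $\mathcal C_0^N$, the vector $Sz$ takes at most $(1+\Delta n_0/r)^r\le e^{\delta n_0}$ values. Let $s$ be the most frequent one. With $L=\lfloor\delta n_0/4\rfloor$, set

$$\mathcal C=\{(z,\mathbf 1_L):z\in\mathcal C_0^N,\ Sz=s\}.$$

This code has length $n=n_0+L$ and rate at least $R_p-C\delta$.

*The dictionary.* Let $G$ be an $L\times r$ standard Gaussian matrix, and let $G_c$ consist of its rows at the correct coordinates among the last $L$. The ratio $r/L$ is small. Standard Gaussian concentration and a net argument show that, except with probability $e^{-\kappa L}$:

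- $\|G_cv\|_1\ge L\|v\|/8$ for all $v$;
- the sum of the other rows of $G$ has norm at most $L/16$;
- $[\mathbf 1\ \ G_c]$ has full column rank.

Fix $G$ so that this probability bound holds over the channel alone. The first property says that $G_c^T$ maps the cube of radius $1/2$ onto a set containing the ball of radius $L/16$. Hence there is $d^0\in\mathbb R^L$ with $G^Td^0=0$, equal to $-1$ at the flipped coordinates and bounded by $1/2$ elsewhere.

For each block $j$ and each $z'\in\mathcal C_0$, let $z'_{[j]}\in\mathbb R^{n_0}$ equal $z'$ on block $j$ and zero elsewhere. The atoms are

$$a_{j,z'}=\Big(z'_{[j]},\ \ \tfrac1N\mathbf 1_L+\Gamma G\big(Sz'_{[j]}-\tfrac sN\big)\Big),$$

where $\Gamma$ is a large scale factor. There are at most $n2^w$ of them. A codeword $c=(z,\mathbf 1)$ with blocks $z^1,\dots,z^N$ is the sum of its $N$ *true* atoms $a_{j,z^j}$. We take $h=(\theta-3\delta)w$.

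*The vector $d$.* Write $d=(d^1,\dots,d^N,d^*)$ and $\lambda=\Gamma S^TG^Td^*$. Since $s=Sz$,

$$a_{j,z'}^Td=(d^j+\lambda^j)^Tz'+o,\qquad o=(\mathbf 1^Td^*-z^T\lambda)/N .$$

By (7) and the Hahn–Banach theorem, a vector on $T$ bounded by $1$ extends to a vector in the row space of $S$ that is bounded by $\delta/4$ off $T$. We can thus choose $\lambda(t)$ in the row space, affine in $t\in[0,1]$, with

$$\lambda(t)=tz-b\ \text{ on }T,\qquad|\lambda_i(t)|\le\delta/2\ \text{ off }T.$$

We realize $\lambda(t)$ by a vector $d^*(t)$, affine in $t$, that differs from $d^0$ by $O(1/\Gamma)$ and only at correct coordinates. There are finitely many pairs $(c,b)$, so one value of $\Gamma$ ensures $|d_i^*|<1$ at these coordinates in all cases.

We have $|o(t)|\le(L+\delta n_0/2+2\eta n_0)/N\le\delta w$. By continuity there is $t\in(0,\theta)$ with $tw+o(t)=h$. Fix this $t$.

On a bad block take $d^j=b^j$. The true atom then has value $h$. By (6), the other atoms of the block have absolute value at most $(\theta-18\delta)w<h$.

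On a good block, the choice $d^j=b^j$ would make the true atom exceed $h$ by an amount in $[\delta w/2,\,11\delta w/2]$. At least half the coordinates of the block are correct. Multiply $d^j$ at these coordinates by a common factor in $(0,1)$ that removes the excess. The other atoms then have absolute value at most $(\theta-13\delta)w<h$.

Thus (4) holds for the representation of $c$ by its true atoms.

*Uniqueness.* Every optimum $x$ uses only true atoms, and satisfies $(Ax)_i=b_i$ wherever $|d_i|<1$. Its coefficients on good blocks are therefore $1$. Let $\tilde z$ be the first $n_0$ coordinates of $Ax$. The rank property of $[\mathbf 1\ \ G_c]$ forces the mean of the $N$ coefficients to be $1$ and $S\tilde z=s$. Since $\tilde z-z$ is supported on $T$, (7) gives $\tilde z=z$.

For the linear version, take $\mathcal C=\mathcal C_0^N$ and $w=\lceil C\delta^{-2}\ln N\rceil$, with no last $L$ coordinates. With probability tending to one all blocks are good, and the argument applies with $\lambda=0$ and $o=0$. ⋄

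## 4. LOWER BOUNDS ON THE SIZE

### 4.1 Introduction

The next theorem rules out even approximate decoding. In part (a), $\rho$ may be chosen with knowledge of the transmitted word.

**Theorem 2.** There are $\kappa,\varepsilon_0>0$, depending only on $p$, such that the following holds for $0<\varepsilon\le\varepsilon_0$, $n\ge1/\varepsilon$, and every code with gap at most $\varepsilon$.

(a) Let $A$ be any $n\times m$ dictionary. Suppose that, with probability at least $1/2$, there are $\rho$ and an optimum $x$ of (1) with $\|Ax-c\|_1\le\sqrt\varepsilon\,n$. Then

$$m\ge n\exp(\kappa\,\varepsilon^{-1/2}).$$

(b) Let the feasible set of (2) be any polytope containing $\mathcal C$. Suppose that, with probability at least $1/2$, some optimum $u$ satisfies $\|u-c\|_1\le\sqrt\varepsilon\,n$. Then

$$m\ge n\exp(\kappa\,\varepsilon^{-1/7}).\qquad\diamond$$

The proof takes up Sections 4.2 to 4.6. We first add a little noise to $b$. The transmitted word remains nearly optimal, but its posterior law is now spread in almost all directions. On the other hand, a polytope generated by few vectors has faces of large dimension near any word that has no sparse approximation. We show that these two facts are incompatible, using the primal polytope for (a) and a polytope of dual vectors for (b).

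### 4.2 The initialization step

We reduce both parts to the following situation:

$$\mathcal C\subset K,\qquad H(b)\ge n\ln2-\varepsilon n,\qquad E\,V(b)\ge(2p-5\sqrt\varepsilon)n,\tag{8}$$

with $V$ as in (5).

Let $\mathcal E$ be an event of probability at least $1/4$. We have $P(\mathcal E)\,D(P_{b|\mathcal E}\|U)\le D(P_b\|U)+\ln2$, so $D(P_{b|\mathcal E}\|U)\le8\varepsilon n$. Flipping one bit changes $V$ by at most $2$. Marton's inequality [7] then gives $|E_\nu V-E_UV|\le\sqrt{2nD(\nu\|U)}$ for every law $\nu$, and hence

$$\big|E[V(b)\mid\mathcal E]-E_UV\big|\le4\sqrt\varepsilon\,n .\tag{9}$$

In case (a), select an optimum $x$ for each successful pair $(c,b)$. Let $T$ be a median of $\|x\|_1$ given success, and set

$$K=K_T+\{v:\|v\|_1\le\sqrt\varepsilon\,n\}.$$

Success with $\|x\|_1\le T$ implies $c\in K$, so $P(c\in K)\ge1/4$. Let $\mathcal E$ be success with $\|x\|_1\ge T$. By Section 2.1, $V(b)\ge\|b-c\|_1-2\sqrt\varepsilon\,n$ on $\mathcal E$. In case (b), the same statements hold with $K$ the feasible set and $\mathcal E$ the success event.

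The variance of $\|b-c\|_1$ is at most $n$, so its mean given $\mathcal E$ is at least $2pn-2\sqrt n$. Applying (9) to both events gives

$$E[V(b)\mid c\in K]\ge(2p-12\sqrt\varepsilon)n .$$

Replacing $\mathcal C$ by $\mathcal C\cap K$ and $\varepsilon$ by $8\varepsilon$ yields (8), which we assume from now on.

### 4.3 Development: a slightly noisier word

Let $\sqrt\varepsilon\le\delta\le1/4$. Obtain $y$ from $b$ by independent flips of probability $\delta$. Then $y$ is the output for $c$ of a binary symmetric channel with crossover probability $q=p+\delta(1-2p)$. Put

$$\bar c=E[c\mid y],\qquad e=c-\bar c .$$

The first lemma says that $c$ cannot be estimated much better than bit by bit, even with some side information.

**Lemma 1.** Let $W$ be a discrete variable generated from $(c,y)$ and independent randomness. Then

$$E\big\|E[c\mid y,W]-(1-2q)y\big\|^2\le C\,\frac{\varepsilon n+H(W)}\delta .$$

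**Proof:** Let $F_i=\mathbf 1[b_i\ne y_i]$ and $\phi_i=E[F_i\mid y,W]$. We have

$$\sum_iE\,H_2(\phi_i)\ge H(b\mid y)-H(W)\ge nH_2(\delta)-\varepsilon n-H(W),$$

because $H(b\mid y)=H(b)+nH_2(\delta)-H(y)$. Since $E\phi_i=\delta$, the binary relative entropies satisfy $\sum_iE\,D(\phi_i\|\delta)\le\varepsilon n+H(W)$.

Given $(c,y)$, the mean of $F_i$ is $\delta p/(1-q)$ if $c_i=y_i$, and $\delta(1-p)/q$ otherwise. Therefore $\phi_i\le\delta/p$ and

$$\phi_i-\delta=-\delta\,\frac{1-p-q}{2q(1-q)}\,\big(y_iE[c_i\mid y,W]-(1-2q)\big).$$

The fraction is at least $1-2p$. We conclude with $D(\phi\|\delta)\ge(\phi-\delta)^2/(2\max(\phi,\delta))$. ⋄

For each $y$, fix a maximizer $d=d(y)$ in (5). Put $\sigma=h_K(d)-d^Tc$, which is nonnegative since $c\in K$.

**Lemma 2.** $E\sigma\le C\delta n$ and $E\|d-y\|^2\le C\delta n$.

**Proof:** By (5),

$$\|y-c\|_1-V(y)=2\sum_{i:\,y_i\ne c_i}|d_i-y_i|+\sigma .$$

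Since $E\,V(y)\ge E\,V(b)-2\delta n$, the left side has mean at most $9\delta n$. This bounds the mean of each term on the right.

If $|\bar c_i-(1-2q)y_i|\le p$, then $P(c_i\ne y_i\mid y)\ge p/2$. These coordinates thus contribute at most $C\delta n$ to $E\|d-y\|_1$. By Lemma 1 with $W$ constant, the expected number of other coordinates is at most $C\varepsilon n/\delta\le C\delta n$. Finally, $|d_i-y_i|\le2$. ⋄

The next lemma says that the posterior variance is bounded below in almost all directions.

**Lemma 3.** For every symmetric matrix $M=M(y)$ with $0\preceq M\preceq I$,

$$E\,e^TMe\ge\kappa\,E\operatorname{tr}M-C\varepsilon n/\delta^2 .$$

**Proof:** Let $O$ contain each coordinate independently with probability $\tau$. Put $\Psi(\tau)=E_O[\,|O|\ln2-H(b_O)]$. Then $0\le\Psi\le\varepsilon n$, and

$$\Psi'=\sum_iE_O\big[\ln2-H(b_i\mid b_{O\setminus i})\big],\qquad\Psi''=\sum_{i\ne j}E_O\,I(b_i;b_j\mid b_{O\setminus\{i,j\}}).$$

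Both derivatives are nonnegative, so $\Psi'\le\varepsilon n/\delta$ on $[0,1-\delta]$. By the mean value theorem, some $\tau\in[1-2\delta,1-\delta]$ also has $\Psi''\le\varepsilon n/\delta^2$. Fix this $\tau$.

We can generate $y$ from $(O,b_O)$. Keep each observed bit with probability $(1-2\delta)/\tau$, and draw all other bits uniformly. With $\Sigma=\operatorname{Cov}(c\mid O,b_O)$, it follows that $E\,e^TMe\ge E\operatorname{tr}(M\Sigma)$.

Given $b_{O\setminus\{i,j\}}$, the covariance of $b_i,b_j$ is $(1-2p)^2$ times that of $c_i,c_j$. By Pinsker's inequality, its square is at most twice the mutual information of $b_i$ and $b_j$. The covariance of two signs is four times the determinant of their joint probability table. Conditioning further on $b_i$, $b_j$ or both rescales the rows and columns of this table, and multiplies the covariance by at most $((1-p)/p)^2$. Hence

$$E\sum_{i\ne j}\Sigma_{ij}^2\le C\varepsilon n/\delta^2 .$$

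Similarly, let $\nu$ count the indices with $|E[c_i\mid b_{O\setminus i}]|>1/2$. The bound on $\Psi'$ gives $E\nu\le C\varepsilon n/\delta$, and all other indices have $\Sigma_{ii}\ge\kappa$. Since $\sum_{ij}M_{ij}^2\le\operatorname{tr}M$,

$$\operatorname{tr}(M\Sigma)\ge\kappa(\operatorname{tr}M-\nu)-\Big(\operatorname{tr}M\sum_{i\ne j}\Sigma_{ij}^2\Big)^{1/2}.$$

The arithmetic–geometric mean inequality finishes the proof. ⋄

### 4.4 Development: faces of large dimension

Form a list of $m'=m+3n$ vectors, padded with zeros. It contains the columns of $[A\ \ I]$ in case (a), and the normals $a_j$ in case (b). Put

$$\Lambda=\ln(m'/n)\ge1,\qquad k=\beta n/\Lambda .$$

Call a word *compressible* if it lies within Euclidean distance $\alpha\sqrt n$ of the span of at most $k$ listed vectors. The constants $\alpha,\beta$ are chosen as follows.

In each such span, the ball of radius $\sqrt n$ has an $\alpha\sqrt n$-net of size at most $(3/\alpha)^k$. A compressible word differs from the sign of some net point in at most $4\alpha^2n$ coordinates. Counting also the spans, the logarithm of the number of compressible words is at most

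$$k\Big(1+\ln\frac{3m'}{\alpha k}\Big)+nH_2(4\alpha^2)\le\beta n\Big(3+\ln\frac3{\alpha\beta}\Big)+nH_2(4\alpha^2).$$

We fix $\alpha$, then $\beta$, depending only on $p$, so that this is at most $nR_p/4$.

Both $c$ and $y$ have entropy at least $nR_p/2$. A random word that is incompressible with probability $P$ has entropy at most $\ln2+nR_p/4+Pn\ln2$. Since $n\ge1/\varepsilon$ is large,

$$P(c\text{ is incompressible})\ge R_p/4,\qquad P(y\text{ is incompressible})\ge R_p/4 .\tag{10}$$

For small $\varepsilon$, it suffices to prove $\Lambda\ge\kappa\varepsilon^{-1/2}$ in (a) and $\Lambda\ge\kappa\varepsilon^{-1/7}$ in (b). We may assume $k\ge6$, since otherwise $\Lambda>\beta/(6\varepsilon)$. Put

$$t=\alpha\sqrt{n/(2k)}=\alpha\sqrt{\Lambda/(2\beta)} .$$

**Lemma 4.** Let $Z=\{\sum_j\pi_jv_j:\pi\in\mathcal P\}$, where each $v_j$ is a multiple of a listed vector. Suppose that the polytope $\mathcal P$ is defined by bounds $0\le\pi_j\le B_j\le\infty$ and $r$ further linear constraints, and that at most $k/2-r$ upper bounds can be active together. Let $z_0\in Z$ lie within $\alpha\sqrt n/2$ of an incompressible word.

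Let $\Pi$ be the Euclidean projection of $z_0+tg$ onto $Z$, with $g$ standard Gaussian. Then $M=t^{-1}E[g(\Pi-z_0)^T]$ is symmetric, and

$$0\preceq M\preceq I,\qquad E\|\Pi-z_0\|^2\le t^2\operatorname{tr}M,\qquad\operatorname{tr}M\ge k/8 .$$

**Proof:** Let $F$ be the smallest face of $Z$ containing $\Pi$. For almost every $g$, the Jacobian of $\Pi$ is $t$ times the orthogonal projector onto the direction space of $F$. By Gaussian integration by parts, $M$ is the mean of this projector. In particular $\operatorname{tr}M=E\dim F$. The second assertion follows from $\|\Pi-z_0\|^2\le t\,g^T(\Pi-z_0)$.

Choose a vertex $\pi$ of the set of representations of $\Pi$ in $\mathcal P$. Let $T$ index its coordinates that are strictly between their bounds. Consider the perturbations supported on $T$ that leave the $r$ linear forms unchanged. They are feasible in both directions, so they map into the direction space of $F$. The map is injective because $\pi$ is a vertex. Thus $|T|\le\dim F+r$, and $\Pi$ is a combination of at most $\dim F+k/2$ listed vectors.

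Suppose that $\operatorname{tr}M<k/8$. By Markov's inequality, some $g$ has both $\dim F\le k/2$ and $\|\Pi-z_0\|^2\le t^2k/2=\alpha^2n/4$. The word near $z_0$ is then compressible, a contradiction. ⋄

### 4.5 Proof of Theorem 2(a)

Take $\delta=\sqrt\varepsilon$. By (10), Lemma 2 and Markov's inequality, there is an incompressible codeword $c$ with

$$E[\sigma+\|d-y\|^2\mid c]\le C\delta n .$$

Fix this $c$, put $\bar d=E[d\mid c]$, and let

$$Z=\{u\in K:\bar d^T(u-c)=0\}.$$

After splitting coefficients into positive and negative parts, Lemma 4 applies with $r=3$, no upper bounds, and $z_0=c$. For every $u\in Z$ and every $y$,

$$(d(y)-\bar d)^T(u-c)\le\sigma .\tag{11}$$

Take $J=\lceil1/\delta\rceil$ independent outputs $y^1,\dots,y^J$ for $c$. With $s^2=4q(1-q)$, put

$$X=\frac1{s\sqrt J}\sum_l\big(y^l-(1-2q)c\big),\qquad X'=\frac1{s\sqrt J}\sum_l\big(d(y^l)-\bar d\big).$$

Independence gives $E\|X-X'\|^2\le C\delta n$.

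A standardized sum of $J$ independent, identically distributed variables with bounded fourth moment can be coupled to a standard Gaussian with mean squared difference $O(1/J)$ [8]. Coupling each coordinate of $X$ in this way gives $E\|g-X'\|^2\le C\delta n$. By (11), the Cauchy–Schwarz inequality and Lemma 4,

$$t\operatorname{tr}M=E\,g^T(\Pi-c)\le C\sqrt J\,\delta n+Ct\sqrt{\delta n\operatorname{tr}M}.$$

Dividing by $t$ and using $k\le8\operatorname{tr}M$, we obtain $\operatorname{tr}M\le C\sqrt{\delta n\operatorname{tr}M}$. Hence $k\le C\delta n$, that is, $\Lambda\ge\kappa\varepsilon^{-1/2}$. ⋄

### 4.6 Proof of Theorem 2(b)

Let $a$ be a small constant, to be chosen last. The constants $C$ and $\kappa$ below do not depend on it. Suppose that $\varepsilon\le a^3\Lambda^{-7}$, and take $\delta=a\Lambda^{-3}$, which is at least $\sqrt\varepsilon$. We will construct side information that contradicts Lemma 1.

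*A polytope of dual vectors.* Let $\mathcal Y$ be the set of incompressible words $y$ with

$$\|d-y\|\le\alpha\sqrt n/2,\qquad E[\sigma\mid y]\le C\delta n .$$

By (10) and Lemma 2, $P(\mathcal Y)\ge R_p/8$ for $C$ large and $a$ small.

Fix $y\in\mathcal Y$. Linear programming duality gives $f\ge0$ with $d=\sum_jf_ja_j$ and $h_K(d)=\sum_jf_j\gamma_j$. Put

$$s_j=\gamma_j-a_j^Tc\ge0,\qquad\bar s_j=E[s_j\mid y].$$

Then $\sum_jf_j\bar s_j=E[\sigma\mid y]$. Choose $\omega_j>\bar s_j$ so close to $\bar s_j$ that $\Omega=\sum_jf_j\omega_j\le C\delta n$. We have $\Omega>0$ because $d\ne0$. Set

$$v_j=\Omega a_j/\omega_j,\qquad\pi^0_j=f_j\omega_j/\Omega .$$

Then $\pi^0$ is a probability vector and $d=\sum_j\pi_j^0v_j$. Since $a_j^Te=\bar s_j-s_j$ and $s_j\ge0$,

$$E\big[|v_j^Te|\ \big|\ y\big]\le2\Omega\le C\delta n .\tag{12}$$

Let $\mathcal P$ be the set of probability vectors with $\pi_j\le\pi^0_j+4/k$. At most $k/4$ upper bounds can be active together. Lemma 4, with $r=1$ and $z_0=d$, gives a matrix $M=M(y)$ of trace at least $k/8$. Put $M=0$ off $\mathcal Y$. Since $\varepsilon/\delta^2\le a/\Lambda$, Lemma 3 gives, for small $a$,

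$$Q:=E\,e^TMe\ge\kappa n/\Lambda .\tag{13}$$

*A representation of $Me$ with small $\ell_1$ norm.* For $y\in\mathcal Y$, select measurably $\pi(g)\in\mathcal P$ representing $\Pi$, and put $w_j=E_g[\pi_j(g)g]$. Then

$$Me=t^{-1}\sum_j(v_j^Te)\,w_j .$$

Write $\pi_j=\min(\pi_j,\pi_j^0)+\varphi_j$, where $0\le\varphi_j\le4/k$. Testing $w_j$ against a unit vector gives, for any $\lambda>0$,

$$\|w_j\|\le\pi_j^0+\lambda E_g\varphi_j+\frac4k\exp(-\lambda^2/2).$$

Taking $\lambda^2=2\ln(4m'/k)$ and summing gives $\sum_j\|w_j\|\le2+\lambda\le C\sqrt\Lambda\le Ct$. By (12), we can therefore write

$$Me=\sum_j\xi_ju_j,\qquad E\sum_j|\xi_j|\le C\delta n .\tag{14}$$

Here the $u_j$ are unit vectors that depend only on $y$, and $\xi=0$ off $\mathcal Y$.

*The side information.* Let $\Delta=1/(\delta\Lambda)$. Round each $\xi_j/\Delta$ to one of its two neighbouring integers, independently and without bias. Call the result $W\in\mathbb Z^m$. By (14), $E\|W\|_1\le J:=C\delta^2\Lambda n$.

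An integer variable with mean absolute value $\mu$ has entropy at most $\mu(1+\ln(2+2/\mu))$. By concavity,

$$H(W)\le J\big(1+\ln(2+2m/J)\big)\le C\delta^2\Lambda n\big(\Lambda+\ln(1/\delta)\big).\tag{15}$$

The vector $v=\Delta\sum_jW_ju_j$ is a function of $(y,W)$, and $E[v\mid c,y]=Me$. The rounding adds variance at most $\Delta\sum_j|\xi_j|$. Using $M^2\preceq M$ and (13),

$$E\,e^Tv=Q,\qquad E\|v\|^2\le Q+Cn/\Lambda\le CQ .$$

The Cauchy–Schwarz inequality now gives $E\|E[e\mid y,W]\|^2\ge\kappa Q$.

Among functions of $y$, the best mean square approximation to $E[c\mid y,W]$ is $\bar c$. So $E\|E[e\mid y,W]\|^2$ is at most the quantity bounded in Lemma 1. With (13) and (15), this gives

$$\frac1\Lambda\le C\Big(\frac\varepsilon\delta+\delta\Lambda\big(\Lambda+\ln(1/\delta)\big)\Big)\le\frac{Ca\,(1+\ln(1/a))}\Lambda .$$

This is false for small $a$. Hence $\varepsilon>a^3\Lambda^{-7}$, as required. ⋄

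### 4.7 Relations to previous works

The closest earlier result is the capacity theorem of Feldman and Stein [4]. Their decoder intersects the convex hulls of local codes. A local hull on $w$ bits is described by at most $2^{w^2}+2w$ inequalities. Theorem 2(b) therefore shows that any such decoder with a bounded number of local codes per bit needs $w$ to grow as a power of $1/\varepsilon$, whatever the graph and the local codes.

Ghazi and Lee [9] prove limitations of the Sherali–Adams and Lasserre hierarchies on random regular LDPC codes. Size lower bounds such as [10, 11, 12] allow arbitrary auxiliary variables, but use specific structure of the set being approximated. We know of no earlier exponential lower bound for (1) or (2) whose only hypothesis on the code is its gap to capacity.

Several ingredients are borrowed. The construction in Section 3 is a concatenation in the sense of Forney [13], and its last $L$ coordinates use the real error correction of [2]. Sums of atoms serve as codewords on the Gaussian channel in [14], with a different decoder. That good codes have outputs close to the capacity-achieving law was shown in [15]. Bounding pair correlations by differentiating an entropy, as in Lemma 3, follows [16]. The identity between divergence and face dimension in Lemma 4 is used in [17], and the rounding in Section 4.6 is a form of Maurey's empirical method [18].

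## 5. CONCLUDING REMARKS

The $\ell_1$–$\ell_1$ criterion can decode up to the capacity of the binary symmetric channel. For long codes within $\varepsilon$ of capacity, the least possible redundancy of its dictionary satisfies

$$\kappa\,\varepsilon^{-1/2}\le\ln(m/n)\le C\varepsilon^{-2}\ln(1/\varepsilon).$$

Describing the decoding polytope by facets instead of vertices does not remove the exponential dependence on a power of $1/\varepsilon$.

Three questions remain open. The exponents of the upper and lower bounds do not match. For linear codes, our dictionary has polynomial rather than linear size in $n$. Finally, Theorem 2 does not cover linear programs with arbitrarily many auxiliary variables and equations, whose projections can have exponentially many vertices and facets at once.
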